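\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\bu}{\mathbf u}
\newcommand{\bU}{\mathbf U}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\be}{\mathbf e}
\newcommand{\bq}{\mathbf q}
\newcommand{\bp}{\mathbf p}
\newcommand{\bz}{\mathbf z}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cO}{\mathcal O}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Arbitrary dynamics in the whirling of a damped elastic string\\
under a weak sinusoidal force}
\author{Claude}
\date{Autonomous unpublished manuscript}

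\begin{document}
\maketitle

\begin{abstract}
We study a damped Kirchhoff string with fixed ends, driven in one plane by a force $f(x)\cos\omega t$. Let the string, its damping and a smooth flow on a closed manifold be given. We find a profile $f$ of arbitrarily small amplitude and a high frequency $\omega$ for which the partial differential equation has a locally exponentially attracting manifold of whirling motions. These motions reproduce the given flow, up to an arbitrarily small error and some additional phase variables. In particular, a pure tone can produce persistent, attracting chaos with any number of positive Lyapunov exponents. The force has amplitude of order $\omega^{-1/2}$, and a Lyapunov functional shows that this order cannot be lowered.
\end{abstract}

\section{Introduction}

A stretched wire that is shaken in a fixed plane need not stay in that plane. Beyond a critical excitation its points travel round the line of the supports, as Harrison \cite{Ha} reported in 1948. The usual model of this whirling is Kirchhoff's equation, in the vector form given by Anand \cite{An}. With viscous damping and a sinusoidal force it reads
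\begin{equation}\label{phys}
\bu_{tt}+2\delta\bu_t=\Big[a^2+b\int_0^l|\bu_x|^2\,dx\Big]\bu_{xx}+f(x)\cos\omega t\;\be,
\qquad \bu(0,t)=\bu(l,t)=0 .
\end{equation}
Here $\bu(x,t)\in\R^2$ is the transverse deflection, $\be$ is a fixed unit vector, $f$ is real, and $a,b,l,\delta,\omega$ are positive.

When $f=0$ the outcome is simple. Gorain and Bose \cite{GB} proved by a Lyapunov functional that the energy decays exponentially, uniformly in the data. For plane motion Shahruz \cite{Sh} showed that a bounded force gives a bounded response. Neither result says what that response can look like.

This question has mostly been studied by keeping one mode in each transverse direction. Miles \cite{Mi} derived the averaged equations of that truncation. Johnson and Bajaj \cite{JB} found chaotic whirling in them numerically, and Molteno and Tufillaro \cite{MT} observed it in a wire. O'Reilly and Holmes \cite{OH} analysed the chaos in the undamped limit, and O'Reilly \cite{OR} located Shil'nikov orbits in the damped averaged equations. Such orbits yield horseshoes, which need not attract. In the recent study of Tufillaro \cite{Tu}, both the attraction and the agreement with a full string model are found by computation. On the side of partial differential equations, Holmes and Marsden \cite{HM} obtained a horseshoe for a forced buckled beam. Baldi, Giuliani, Guardia and Haus \cite{BGGH} obtained chaotic oscillations of the free undamped Kirchhoff equation over long finite times. We know of no proof that \eqref{phys} has a chaotic attractor.

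Here we prove that the stable whirling of \eqref{phys} can be as complicated as any finite-dimensional flow (Theorem~\ref{main}). This holds for every string and every $\delta>0$, with a suitably chosen profile $f$ and a high frequency $\omega$. The force needed has size $O(\omega^{-1/2})$. We also prove that if its size is below a small multiple of $(1+\omega)^{-1/2}$, all global solutions approach one plane periodic motion (Theorem~\ref{small}).

The realization of vector fields in evolution equations goes back to Pol\'a\v cik \cite{Po}, and was carried out on attracting manifolds by Vakulenko \cite{Va}. In those works on parabolic problems the nonlinearity or the coefficients are adjusted. We borrow their general plan, but in \eqref{phys} both are fixed, the equation has no smoothing, and the force carries a single frequency. Our main step is to show that a nearly circular whirl, accompanied by neighbouring overtones, can have a zero eigenvalue of any multiplicity while all other modes stay damped. We rescale near this eigenvalue as in \cite{ACST,BIR}. Then, in the spirit of Ruelle and Takens \cite{RT}, we let many slow oscillations interact.

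\section{Whirling motions of the system}

By scaling $x$, $t$ and $\bu$ we take $a=b=1$ and $l=\pi$. Only the constant $\delta>0$ remains. With $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ referring to $L^2(0,\pi)$, the equation is
\begin{equation}\label{string}
\bu_{tt}+2\delta\bu_t=c(t)\,\bu_{xx}+f(x)\cos\omega t\;\be,\qquad c=1+\|\bu_x\|^2 .
\end{equation}
The state $(\bu,\bu_t)$ of a solution is required to be continuous in time with values in $\cH=(H^2\cap H^1_0)\times H^1_0$, normed by $(\|\bu_{xx}\|^2+\|\bu_{xt}\|^2)^{1/2}$. A solution \emph{whirls} if its angular momentum $\int_0^\pi\bu\times\bu_t\,dx$ stays bounded away from zero.

\begin{theorem}\label{main}
Let $\delta>0$. Let $V$ be a smooth vector field on a closed manifold $M\subset\R^d$, with time-one map $\Phi$. Let $r\ge1$ be an integer and $\epsilon>0$. Then there are an integer $J$, real numbers $\nu>0$ and $\phi_{-J},\dots,\phi_J$, and a flat $d$-dimensional torus $\T$ with the following property. For every sufficiently large integer $k$, take
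\begin{equation}\label{force}
\omega=k+\nu,\qquad f(x)=\frac{8}{\sqrt{\pi k}}\sum_{|j|\le J}\phi_j\sin(k+j)x
\end{equation}
in \eqref{string}. There are a multiple $T$ of $2\pi/\omega$ and a $C^r$ embedded copy $\Sigma\subset\cH$ of $M\times\T$ such that:
\begin{enumerate}
\item[\rm(a)] The evolution from time $0$ to time $T$ maps $\Sigma$ onto itself, and has there the form
\begin{equation}\label{form}
(y,\theta)\mapsto\big(Y(y,\theta),\ \theta+\Theta(y,\theta)\big),\qquad
\|Y-\Phi\|_{C^r(M\times\T)}+\|\Theta\|_{C^r(M\times\T)}<\epsilon .
\end{equation}
\item[\rm(b)] Every solution starting on $\Sigma$ whirls.
\item[\rm(c)] Every initial state in some neighbourhood of $\Sigma$ in $\cH$ has a unique global solution. Its distance in $\cH$ from some solution starting on $\Sigma$ tends to zero exponentially.
\end{enumerate}
\end{theorem}

\begin{corollary}
For every $\delta>0$ and every integer $K\ge1$ there are forces \eqref{force}, with $\max|f|$ arbitrarily small, for which every motion on the attracting manifold $\Sigma$ has at least $K$ positive Lyapunov exponents. More precisely, each point of $\Sigma$ has a $K$-dimensional space of tangent vectors that grow at a uniform exponential rate. This persists under small changes of $\delta$, $\omega$ and the $\phi_j$.
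\end{corollary}

\begin{remark}
In the construction, $y$ records the strengths of $d$ slow modulations of the whirl and $\theta$ records their phases. The torus $\T$ may be small. Thus \eqref{form} says that the phases are almost neutral and hardly affect $y$, but not that they turn through a small angle. The attraction in (c) cannot be global, since motions in the plane of the force remain in it.
\end{remark}

The proof occupies \S\S3--6, in which $V$, $r$ and $\epsilon$ are fixed. It passes through a chain of finite-dimensional systems, and we first collect the tools that link them.

Let $\cP$ be the time-$T$ map of an autonomous or $T$-periodic system of ordinary differential equations. A closed $C^r$ submanifold $\Sigma=\cP(\Sigma)$ is \emph{normally attracting}, with rates $\lambda>r\mu>0$, if the following bounds hold for all $\ell\ge0$. On $T\Sigma$ the norm of $D\cP^{\pm\ell}$ is at most $Ce^{\mu\ell T}$. On the quotient of the ambient tangent space by $T\Sigma$, the norm of $D\cP^{\ell}$ is at most $Ce^{-\lambda\ell T}$. We say that the system \emph{imitates} $V$ if, for some $T$ and $\T$, it has a normally attracting copy of $M\times\T$ on which $\cP$ has the form \eqref{form}. Changes of coordinates and of the unit of time preserve this property.

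\medskip
\noindent(A) \emph{Persistence} (\cite{F1}, \cite[Theorem 4.1]{HPS}). Every map sufficiently $C^r$ close to $\cP$ near $\Sigma$ has a normally attracting manifold, given by an embedding $C^r$ close to that of $\Sigma$, with nearly the same rates. Hence imitation survives small $C^r$ perturbations of $\cP$.

\medskip
\noindent(B) \emph{Reduction.} We use locally invariant graphs $\mathcal W$ of class $C^{r+3}$, of two standard kinds.
\begin{itemize}
\item An equilibrium whose eigenvalues have non-positive real parts has a centre manifold \cite{Ca}. It is $C^{r+3}$ jointly in the variables and any parameters. Near the equilibrium, and for nearby parameters, transverse variations decay at a fixed rate.
\item Let $\dot a=F(a,y)$, $\dot y=LG(a,y)$. Suppose that, for $a$ in a closed ball, $G$ vanishes on a graph $y=y_0(a)$ and $\partial_yG$ is close to minus the identity there. For large $L$ there is a slow manifold \cite{F2}. It tends to this graph in $C^{r+3}$ as $L\to\infty$, and transverse variations decay at rate $L/2$.
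\end{itemize}
Suppose that $\Sigma$ and the orbits through it lie in a locally invariant manifold $\mathcal W$, and that $\Sigma$ is normally attracting within $\mathcal W$. If variations transverse to $\mathcal W$ decay at a rate greater than $r\mu$, then $\Sigma$ is normally attracting in the whole space, with the same $\mu$. Indeed, the normal derivative is block triangular, and both diagonal blocks decay at rates greater than $r\mu$.

\medskip
\noindent(C) \emph{Averaging.} Let $F(z,\theta)$ be smooth and $2\pi$-periodic in $\theta$, with mean $\bar F(z)$. Let $\Omega\to\infty$, and let $G(z,t)\to0$ in $C^r$ on compact sets of $z$, uniformly in $t$. Then the solution maps of $\dot z=F(z,\Omega t)+G(z,t)$ tend in $C^r$ to those of $\dot z=\bar F(z)$, uniformly on compact sets of data and times for which the latter exist. This follows from Gronwall's inequality after the substitution $z=y+\Omega^{-1}\int_0^{\Omega t}(F-\bar F)(y,\theta)\,d\theta$.

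\section{Amplitude equations}

Write $\bu=\sqrt{2/\pi}\,\sum_{n\ge1}\bu_n(t)\sin nx$, and take the force \eqref{force} with $k>2J$. We call the modes with $|n-k|\le J$ the \emph{band}, and denote the rest of $\bu$ by $\bv$. For $n=k+j$ in the band, define $\bz_j=\bq_j+i\bp_j\in\mathbb C^2$ by
\[
n\bu_n+i\dot\bu_n=\sqrt{8/k}\;\bz_je^{-i\omega t}.
\]
Put $z=(\bz_j)$, $E=\sum|\bz_j|^2$ and $P=\sum\bz_j\cdot\bz_j$, where the dot product is bilinear. Then \eqref{string} gives exactly
\begin{align}
c-1&=\frac4k\big[E+\Re(Pe^{-2i\omega t})\big]+\|\bv_x\|^2,\label{tension}\\
\dot\bz_j&=-i(j-\nu)\bz_j+ie^{i\omega t}\Big[2\phi_j\cos\omega t\;\be-2\delta\Im(\bz_je^{-i\omega t})
-(k+j)(c-1)\Re(\bz_je^{-i\omega t})\Big].\label{band}
\end{align}
The subspace $\bv=0$ is invariant. On it, \eqref{band} has the form required in (C), with $\Omega=\omega$ and $G=O(1/k)$. The mean system is
\begin{equation}\label{avg}
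\dot\bz_j=-\delta\bz_j-i\big[(j-\nu+2E)\bz_j+P\bar\bz_j\big]+i\phi_j\be .
\end{equation}
For $J=0$ these are the equations of Miles \cite{Mi}. Apart from the term $-\delta\bz_j$, the vector field is Hamiltonian and so has zero divergence.

To obtain a real form, put $\mathcal A=\sum|\bq_j|^2$, $\mathcal B=\sum|\bp_j|^2$, $\mathcal C=\sum\bq_j\cdot\bp_j$ and
\begin{equation}\label{abg}
\alpha=3\mathcal A+\mathcal B-\nu,\qquad \beta=\mathcal A+3\mathcal B-\nu,\qquad \gamma=2\mathcal C-\delta .
\end{equation}
Then \eqref{avg} becomes
\begin{equation}\label{real}
\dot\bq_j=\gamma\bq_j+(j+\beta)\bp_j,\qquad
\dot\bp_j=-(j+\alpha)\bq_j-(2\delta+\gamma)\bp_j+\phi_j\be .
\end{equation}
We shall work in the open set
\[
\cO=\Big\{z:\ |\alpha|,|\beta|,|\gamma|<\eta,\quad \sum\bq_j\times\bp_j>1\Big\}.
\]
The number $\eta>0$ depends only on $\delta$ and is specified in Lemma~\ref{hill}. Its value plays no part before \S6.

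\section{A degenerate steady whirl}

Let $N\ge2$ and let $S$ be a set of $N-1$ non-zero integers. We force only the modes $j\in S\cup\{0\}$, and take $J\ge\max_{j\in S}|j|$. The space
\[
\cL=\{z:\ \bz_j\in\mathbb C\be\ \text{ for } j\in S,\quad \bz_j=0\ \text{ for } j\notin S\cup\{0\}\}
\]
is invariant under \eqref{real} and has real dimension $2N+2$. Let $X$ be the vector field on $\cL$. It does not depend on $J$.

\begin{lemma}\label{whirl}
For each $N\ge2$ there are a set $S$ and a smooth $N$-parameter family of values $(\nu,\phi_j)$ with $\nu>0$, together with equilibria of $X$, such that the following hold at one critical parameter value.
\begin{enumerate}
\item[\rm(i)] The equilibrium lies in $\cO$.
\item[\rm(ii)] The characteristic polynomial $\chi(s)$ of $DX$ has a zero of order $N$ at $s=0$, and its other zeros have negative real parts. The coefficients of $1,s,\dots,s^{N-1}$ in $\chi$ are local coordinates on the parameter space.
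\item[\rm(iii)] The kernel of $DX$ is spanned by one vector $\hat z$, and $D^2X(\hat z,\hat z)$ is not in the range of $DX$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The equilibria.} The parameters are $\tau\in\R$ and $w_j>0$ for $j\in S$, in a bounded region. A small number $h>0$ will be fixed at the end. Put $\alpha_0=h\tau$ and $\nu=4/h+\alpha_0/2$, and take
\[
\bq_j=\sqrt{w_j}\,\be,\qquad \bp_j=0,\qquad \phi_j=(j+\alpha_0)\sqrt{w_j}\qquad(j\in S).
\]
Choose $\bq_0,\bp_0\in\R^2$ with $\bq_0\times\bp_0>0$ and
\[
|\bq_0|^2=\frac1h+\frac{\alpha_0}2-\sum_{j\in S}w_j,\qquad |\bp_0|^2=\frac1h,\qquad \bq_0\cdot\bp_0=\frac\delta2 .
\]
Rotate this pair so that $\alpha_0\bq_0+2\delta\bp_0$ is a positive multiple of $\be$, and call the multiple $\phi_0$. Then $(\alpha,\beta,\gamma)=(\alpha_0,0,0)$, and the right sides of \eqref{real} vanish. Since $\bq_0\times\bp_0\sim1/h$, (i) holds for small $h$.

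\emph{The characteristic polynomial.} Denote by hats variations proportional to $e^{st}$. Put
\[
s'=s+2\delta,\qquad \zeta=ss',\qquad \Delta_j=\zeta+j(j+\alpha_0).
\]
Solving the linearization of \eqref{real} for given $\hat\alpha,\hat\beta,\hat\gamma$, we get
\begin{align*}
\Delta_j\hat\bq_j&=s'(\hat\gamma\bq_j+\hat\beta\bp_j)-j(\hat\alpha\bq_j+\hat\gamma\bp_j),\\
\Delta_j\hat\bp_j&=-(j+\alpha_0)(\hat\gamma\bq_j+\hat\beta\bp_j)-s(\hat\alpha\bq_j+\hat\gamma\bp_j).
\end{align*}
From \eqref{abg},
\begin{equation}\label{closure}
3\hat\alpha-\hat\beta=16\sum\bq_j\cdot\hat\bq_j,\quad
3\hat\beta-\hat\alpha=16\sum\bp_j\cdot\hat\bp_j,\quad
\hat\gamma=2\sum(\bp_j\cdot\hat\bq_j+\bq_j\cdot\hat\bp_j).
\end{equation}
Let $G=\sum_{j\in S}jw_j/\Delta_j$ and $R=|\bq_0|^2/\zeta+\sum_{j\in S}w_j/\Delta_j$. Substitution turns \eqref{closure} into a homogeneous system for $(\hat\alpha,\hat\beta,\hat\gamma)$ with matrix
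\[
\mathsf M=\begin{pmatrix}
3+16G & -1-\dfrac{8\delta}{s} & -16s'R\\[9pt]
-1+\dfrac{8\delta}{s'} & 3+\dfrac{16\tau}{\zeta} & \dfrac{16}{hs'}+\dfrac{8\delta\alpha_0}{\zeta}\\[9pt]
2sR & -\dfrac{2}{hs}+\dfrac{\delta\alpha_0}{\zeta} & 1+2G+2\alpha_0R-\dfrac{2\delta^2}{\zeta}
\end{pmatrix}.
\]
With $\alpha,\beta,\gamma$ frozen, the characteristic polynomial would be $\zeta^2\prod_{j\in S}\Delta_j$. Releasing them changes the linearization by a matrix of rank at most three. The left sides of \eqref{closure} have determinant $8$. Sylvester's identity $\det(1-AB)=\det(1-BA)$ therefore gives
\[
\chi(s)=\tfrac18\,\zeta^2\,\det\mathsf M\,\prod_{j\in S}\Delta_j .
\]

Multiply the third row and the third column of $\mathsf M$ by $h$. For fixed $s>0$ the resulting matrix is smooth in $(h,\tau,w)$ up to and including $h=0$. By interpolation at $2N+3$ values of $s$, so are the coefficients of $h^2\chi$. At $h=0$ we have $hR=1/\zeta$ and $G=G_0:=\sum_{j\in S}jw_j/(\zeta+j^2)$, and the determinant is
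\[
\begin{vmatrix}
3+16G_0 & -1-8\delta/s & -16/s\\
-1+8\delta/s' & 3+16\tau/\zeta & 16/s'\\
2/s' & -2/s & 0
\end{vmatrix}
=\frac{32}{\zeta}\Big[6+16G_0+\frac{16\tau}{\zeta}-\frac{s+8\delta}{s'}-\frac{s'-8\delta}{s}\Big].
\]
The last two fractions add up to $2-12\delta^2/\zeta$. With $\Pi(\zeta)=\prod_{j\in S}(\zeta+j^2)$, we thus obtain
\begin{equation}\label{limit}
h^2\chi\,\big|_{h=0}=16\,\Pi(\zeta)\big[\zeta(1+4G_0)+4\tau+3\delta^2\big].
\end{equation}

\emph{The critical parameter.} The weights $w_j$ must be positive, but overtones above and below the whirling mode enter $G_0$ with opposite signs. To use this, expand
\[
\frac{\zeta^{N-1}}{\prod_{\ell=1}^{N-1}(\zeta+\ell^2)}=1+\sum_{\ell=1}^{N-1}\frac{R_\ell}{\zeta+\ell^2},
\]
where the $R_\ell$ are real and non-zero. Take $S=\{\ell\operatorname{sign}R_\ell:1\le\ell<N\}$. At
\[
w_j=R_{|j|}/(4j)>0,\qquad \tau=-3\delta^2/4,
\]
the polynomial \eqref{limit} equals $16\zeta^N=16s^N(s+2\delta)^N$.

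As $w$ ranges over $\R^{N-1}$, the product $\Pi\,(1+4G_0)$ ranges over all monic polynomials in $\zeta$ of degree $N-1$. Also $\Pi(0)\ne0$. So the map from $(\tau,w)$ to the coefficients of $1,\zeta,\dots,\zeta^{N-1}$ in \eqref{limit} is an affine bijection. Since $\zeta=2\delta s+s^2$ and $\delta>0$, the same holds for the coefficients of $1,s,\dots,s^{N-1}$. By the implicit function theorem, for small $h>0$ these coefficients of $\chi$ vanish at a nearby $(\tau,w)$ and are local coordinates there. This is the critical parameter.

At it, $s=0$ is a zero of order exactly $N$, and $N$ further zeros tend to $-2\delta$ as $h\to0$. The sum of all zeros is the divergence $-2\delta(N+1)$, so the sum of the remaining two tends to $-2\delta$. The coefficient of $s^N$ shows that their product is asymptotic to $16/h^2$. They are therefore the zeros of a real quadratic with positive coefficients, and (ii) follows.

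\emph{The kernel and the quadratic term.} Let $DX\hat z=0$. The equation for $\bq_0$ gives $\hat\gamma\bq_0+\hat\beta\bp_0=0$, so $\hat\beta=\hat\gamma=0$. Suppose that also $\hat\alpha=0$. Then $\hat\bz_j=0$ for $j\in S$, and $2\delta\hat\bp_0=-\alpha_0\hat\bq_0$. The first and third relations in \eqref{closure} make $\hat\bq_0$ orthogonal to $\bq_0$ and $\bp_0$, whence $\hat z=0$. So the kernel is a line, spanned by a vector $\hat z$ with $\hat\alpha\ne0$.

If $D^2X(\hat z,\hat z)$ were in the range of $DX$, there would be a curve $z(\sigma)$ through the equilibrium, with tangent $\hat z$, on which $X=O(\sigma^3)$. Modulo $O(\sigma^3)$, \eqref{real} would give in turn $\beta=\gamma=0$, then $\bp_j=0$ and $\bq_j=\phi_j\be/(j+\alpha)$ for $j\in S$. By \eqref{abg}, to the same order,
\[
|\bq_0|^2=g(\alpha):=\frac{2\nu+3\alpha}{8}-\sum_{j\in S}\frac{\phi_j^2}{(j+\alpha)^2},\qquad
|\bp_0|^2=\frac{2\nu-\alpha}8,\qquad \bq_0\cdot\bp_0=\frac\delta2 .
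\]
Squaring $\alpha\bq_0+2\delta\bp_0=\phi_0\be+O(\sigma^3)$, we would get
\[
\alpha^2g(\alpha)+\tfrac32\delta^2\alpha+\delta^2\nu-\phi_0^2=O(\sigma^3).
\]
Since $\hat\alpha\ne0$, the second derivative of the left side with respect to $\alpha$ would vanish at $\alpha_0$. But that derivative is $2/h+O(1)$. This proves (iii) for small $h$.
\end{proof}

Near this whirl the amplitude equations reduce to the single equation
\begin{equation}\label{scalar}
Q\Big(\frac{d}{dt}\Big)\xi=\xi^2,\qquad Q(s)=s^N+\sum_{\ell=0}^{N-1}Q_\ell s^\ell,
\end{equation}
in which the real polynomial $Q$ is at our disposal.

\begin{lemma}\label{reduce}
If \eqref{scalar} imitates $V$, then so does $X$ for suitable $\nu$ and $\phi_j$. The orbits through $\Sigma$ may be taken to lie in $\cO$, and the rate $\mu$ may be taken as small as we please.
\end{lemma}

\begin{proof}
Move the equilibria of Lemma~\ref{whirl} to the origin and restrict $X$ to the $N$-dimensional centre manifold. The characteristic polynomial $Q_*$ of the restriction is a factor of $\chi$, say $\chi=Q_*\tilde\chi$. At the critical parameter $Q_*=s^N$ and $\tilde\chi(0)\ne0$, and derivatives with respect to the parameters satisfy $\partial\chi\equiv\tilde\chi\,\partial Q_*$ modulo $s^N$. By (ii), for each small $\kappa>0$ we can therefore choose nearby parameters with $Q_*(s)=\kappa^NQ(s/\kappa)$.

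By (iii), the linear part at the critical parameter is a single Jordan block. It remains cyclic nearby, so linear coordinates depending smoothly on the parameters bring it to companion form:
\begin{align*}
\dot y_\ell&=y_{\ell+1}+O(|y|^2)\qquad(1\le\ell<N),\\
\dot y_N&=-\sum_{\ell=0}^{N-1}\kappa^{N-\ell}Q_\ell\,y_{\ell+1}+C_*y_1^2+O\big(|y|\,|(y_2,\dots,y_N)|+|y|^3\big).
\end{align*}
Again by (iii), $C_*$ stays away from zero. Put $y_\ell=\kappa^{N+\ell-1}\xi_\ell/C_*$ and use $\kappa t$ as time. We obtain the first-order form of \eqref{scalar}, with errors that are $O(\kappa)$ in $C^r$ on compact sets. By (A), the system on the centre manifold imitates $V$ for small $\kappa$. In the original variables $\mu=O(\kappa)$, and the orbits lie within $O(\kappa^N)$ of the equilibrium. The lemma follows from (B) and (i).
\end{proof}

\section{Dynamics of the slow modulations}

\begin{lemma}\label{univ}
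There is a real monic polynomial $Q$ of degree at least two for which \eqref{scalar} imitates $V$.
\end{lemma}

\begin{proof}
\emph{Step 1: a polynomial vector field.} Translate $M$ into $(0,\infty)^d$, and let $\operatorname{pr}$ be the nearest-point projection onto $M$. Extend $V$ to a neighbourhood of $M$ by
\[
\tilde V(I)=V(\operatorname{pr}I)-\lambda\,(I-\operatorname{pr}I).
\]
Under this flow the distance from $M$ decays like $e^{-\lambda t}$, so $M$ is normally attracting for large $\lambda$. Near $M$, approximate $\tilde V$ in $C^r$ by a field $W$ whose $j$th component is $I_j$ times a polynomial.

For $m\in\mathbb Z^d$ write $|m|=\sum|m_j|$ and $I^{[m]}=\prod I_j^{|m_j|}$, and let $e_j$ be the coordinate vectors. For some $D\ge2$ and real coefficients,
\begin{equation}\label{poly}
W(I)=\sum_{j=1}^d b'_jI_je_j+\sum_{2\le|m|\le D}b_mI^{[m]}m,\qquad b_{-m}=-b_m .
\end{equation}
Indeed, if $m_j\ne0$ and $m'$ is $m$ with the sign of $m_j$ reversed, then $I^{[m]}m-I^{[m']}m'=2m_jI^{[m]}e_j$. This produces every monomial needed. Replacing $b_m$ by $(b_m-b_{-m})/2$ does not change the sum.

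\emph{Step 2: a system of resonant waves.} Let $\Lambda=\{m\in\mathbb Z^d:1\le|m|\le D\}$. For complex amplitudes with $A_{-m}=\bar A_m$ consider
\begin{equation}\label{waves}
\dot A_m=g_mA_m+\rho_mB_m,\qquad
B_m=\sum_{\substack{m',m''\in\Lambda\\ m'+m''=m}}A_{m'}A_{m''}\qquad(m\in\Lambda),
\end{equation}
where $g_{-m}=\bar g_m$ and $\rho_{-m}=\bar\rho_m\ne0$. We show that some such system imitates $V$.

Write $a_j=A_{e_j}$. Take $\rho_{e_j}=i$ and $g_{e_j}$ real. For $|m|\ge2$ take $g_m=-L$ and $\rho_m=LK_m$, with $K_m$ near $1$. For small $a$ the equations
\begin{equation}\label{slave}
A_m=K_mB_m\qquad(|m|\ge2)
\end{equation}
have a unique small solution, real analytic in $a$ and the $K_m$. By (A) and (B), with $L$ chosen last and large, it suffices to treat the equations for $a$ with \eqref{slave} substituted.

All these equations are invariant under $A_m\mapsto e^{im\cdot\theta}A_m$. Hence, for $|m|\ge2$, the power series of $B_m$ in $a,\bar a$ has the form
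\[
B_m=\Gamma_m\prod_{m_j>0}a_j^{m_j}\prod_{m_j<0}\bar a_j^{\,-m_j},
\]
where $\Gamma_m$ is analytic in $|a_1|^2,\dots,|a_d|^2$ and the constants $K_{m'}$. Let $t_m$ be its value when $a=0$ and all $K_{m'}=1$, and put $t_{\pm e_j}=1$. Comparing terms of lowest order gives $t_m=\sum t_{m'}t_{m''}$, summed over the decompositions $m=m'+m''$ with $|m|=|m'|+|m''|$. By induction, $t_m=t_{-m}>0$.

Next we use the Manley--Rowe identity
\[
\sum_{m\in\Lambda}m\,\bar A_mB_m=-\sum_{m+m'+m''=0}m\,A_mA_{m'}A_{m''}=0,
\]
which follows by symmetrizing the middle sum. Its imaginary part, combined with \eqref{slave}, gives $2\Im(\bar a_jB_{e_j})=\sum_{|m|\ge2}m_j(\Im K_m)|B_m|^2$. Therefore
\[
\frac{d}{dt}|a_j|^2=2g_{e_j}|a_j|^2-\sum_{|m|\ge2}m_j(\Im K_m)\,|B_m|^2 .
\]
For small $\sigma>0$ put
\[
a_j=\sqrt{\sigma I_j}\,e^{i\theta_j},\qquad 2g_{e_j}=\sigma^Db'_j,\qquad K_m=1-i\,\sigma^{D+1-|m|}\,b_m/t_m^2 .
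\]
Then $|B_m|^2=\sigma^{|m|}I^{[m]}(t_m^2+O(\sigma))$, and \eqref{poly} gives
\[
\dot I=\sigma^D\big(W(I)+O(\sigma)\big)
\]
in $C^r$ near $M$. By the invariance, both $\dot I$ and $\dot\theta$ depend on $I$ alone.

Take $W$ close to $\tilde V$, and then $\sigma$ small. By (A), the time-$\sigma^{-D}$ map of the $I$-equation has a normally attracting copy of $M$, on which it acts by a map $Y$ with $\|Y-\Phi\|_{C^r}<\epsilon/2$. On the product of this copy with the torus of the angles, the map is $(y,\theta)\mapsto(Y(y),\theta+\Theta(y))$, with $\Theta\in C^r(M,\R^d)$. Its derivative is block triangular, with the identity in the angular block. So the product is normally attracting, after an arbitrarily small increase of $\mu$. Finally, multiply the coordinate $\theta$ by a small constant. This defines the flat torus $\T$ and makes $\|\Theta\|_{C^r}<\epsilon/2$. Thus \eqref{waves} imitates $V$, and we fix its coefficients.

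\emph{Step 3: the polynomial $Q$.} The integers $\varpi_m=\sum_jm_j(5D)^j$ are linear in $m$ and non-zero for $0<|m|\le3D$. So they are distinct on $\Lambda$, and there $\varpi_{m'}+\varpi_{m''}=\varpi_m$ only if $m'+m''=m$. The numbers
\[
\Pi_m=\prod_{m'\in\Lambda\setminus\{m\}}(i\varpi_m-i\varpi_{m'})
\]
are non-zero and satisfy $\Pi_{-m}=\bar\Pi_m$. Choose cube roots $\psi_m$ of $1/(\rho_m\Pi_m^4)$ with $\Re\psi_m>0$ and $\psi_{-m}=\bar\psi_m$. For $\vartheta>0$ and $\kappa\ge0$, define the real polynomial
\[
Q(s)=\prod_{m\in\Lambda}(s-s_m)(s-i\varpi_m+\vartheta\psi_m)^3,\qquad s_m=i\varpi_m+\kappa g_m .
\]
Its triple zeros have negative real parts. At $\kappa=0$,
\[
\rho'_m:=\frac{\vartheta^3}{Q'(i\varpi_m)}=\frac1{\psi_m^3\Pi_m^4}+O(\vartheta)=\rho_m+O(\vartheta).
\]
By (A), we can fix $\vartheta$ so small that \eqref{waves} still imitates $V$ with $\rho'_m$ in place of $\rho_m$.

For small $\kappa$, let $\xi_m$ be obtained by applying to $\xi$ the polynomial $Q(s)/\big((s-s_m)Q'(s_m)\big)$, with $s=d/dt$. These are the spectral coordinates of \eqref{scalar} belonging to the simple zeros, and
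\[
\dot\xi_m=s_m\xi_m+\xi^2/Q'(s_m).
\]
The difference $\xi-\sum\xi_m$ is a linear function of the remaining, stable, spectral coordinates. On the centre manifold, with $\kappa$ as parameter, it is therefore $O(\sum|\xi_m|^2)$. Put $\xi_m=\kappa\vartheta^3A_me^{i\varpi_mt}$ and $t'=\kappa t$. Then
\[
\frac{dA_m}{dt'}=g_mA_m+\rho'_m\sum_{m',m''\in\Lambda}A_{m'}A_{m''}\,e^{i(\varpi_{m'}+\varpi_{m''}-\varpi_m)t'/\kappa}+O(\kappa)
\]
in $C^r$ on compact sets. The mean system is \eqref{waves} with the coefficients $\rho'_m$. Let $T$ be the time with which it imitates $V$. Let $\kappa\to0$ through values with $T/\kappa\in2\pi\mathbb N$, so that all the factors $e^{i\varpi_mt}$ equal $1$ at $t=T/\kappa$. By (C) and (A), the system on the centre manifold imitates $V$, with $\mu=O(\kappa)$. By (B), so does \eqref{scalar}.
\end{proof}

\section{Stability of the whirling motions}

It remains to control the modes that we have not used. The oscillating tension excites them parametrically, and it is strong enough to sustain the unforced component of the $k$th mode against damping. The next lemma shows that it sustains no other mode. The proof is given in the Appendix.

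\begin{lemma}\label{hill}
There are positive $\lambda_0$, $C_0$ and $\eta\le\min(1/5,\delta/20)$, depending only on $\delta$, such that
\begin{equation}\label{decay}
|(q,p)(t)|\le C_0e^{-\lambda_0t}\,|(q,p)(0)|\qquad(0\le t\le t_1)
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[\rm(i)] On $[0,t_1]$ we have $|\dot q-jp|+|\dot p+jq+2\delta p|\le4\eta\,|(q,p)|$, where $j$ is a non-zero integer.
\item[\rm(ii)] We have $(q,p)=(nv,\dot v)$, where $\ddot v+2\delta\dot v+n^2c(t)v=0$, $n\ge1$, $|n-k|>J$, and on $[0,t_1]$
\begin{equation}\label{cbounds}
0\le c-1\le\frac{4\nu+1}{k},\qquad \Big|\frac{\dot c}{4c}-2\delta\cos2\omega t\Big|\le\frac\delta4 .
\end{equation}
Here $\nu>0$, $\omega=k+\nu$, $J\ge J_0(\delta,\nu)$ and $k\ge k_0(\delta,\nu,J)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemmas~\ref{reduce} and \ref{univ}, choose $S$, $\nu$ and $\phi_j$ so that $X$ imitates $V$, with orbits in $\cO$ and $r\mu<\lambda_0$. Fix $J\ge J_0$ with $S\subset[-J,J]$.

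\emph{The band.} The coordinates transverse to $\cL$ enter $\alpha,\beta,\gamma$ quadratically. Along orbits in $\cL$, their variations therefore satisfy \eqref{real} without the forcing term, and they all have $j\ne0$. By Lemma~\ref{hill}(i) they decay at rate $\lambda_0$. By (B), the whole system \eqref{avg} imitates $V$, with some time $T_*$.

For each $k$ let $T$ be a multiple of $2\pi/\omega$ nearest to $T_*$. By (C), as $k\to\infty$ the time-$T$ map $\cP$ of \eqref{band} with $\bv=0$ tends in $C^r$ to the time-$T_*$ map of \eqref{avg}. So by (A), for large $k$, it has a normally attracting manifold $\Sigma$ with the property \eqref{form} and with $r\mu<\lambda_0$. The orbits through $\Sigma$ stay in a compact subset of $\cO$. They are exact solutions of \eqref{string}, which proves (a). Their angular momentum is
\[
\frac8k\sum_j\frac{\bq_j\times\bp_j}{k+j}=\frac8{k^2}\Big(\sum_j\bq_j\times\bp_j+O(1/k)\Big)\ge\frac4{k^2},
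\]
which proves (b).

\emph{The modes outside the band.} Consider any solution, on an interval $[0,t_1]$ where
\begin{equation}\label{boot}
z(t)\in\cO,\qquad \|(\bv,\bv_t)(t)\|_{\cH}^2\le\eta/k .
\end{equation}
By \eqref{abg},
\[
E=\tfrac14(\alpha+\beta+2\nu)<\tfrac12(\nu+\eta),\qquad
|P-i\delta|=\big|\tfrac12(\alpha-\beta)+i\gamma\big|<2\eta .
\]
Since $|P|\le E$, \eqref{tension} gives the first bound in \eqref{cbounds}. Also, from $\dot c=2\langle\bu_x,\bu_{xt}\rangle$,
\[
\dot c=\frac8k\sum_j(k+j)\Im\big(\bz_j\cdot\bz_j\,e^{-2i\omega t}\big)+2\langle\bv_x,\bv_{xt}\rangle
=8\Im(Pe^{-2i\omega t})+O(1/k).
\]
The left side of the second bound is thus at most $4\eta+O(1/k)$, so this bound too holds for large $k$. Fix such a $k$. Lemma~\ref{hill}(ii) applies to each component of each mode of $\bv$, and gives
\begin{equation}\label{tail}
\|(\bv,\bv_t)(t)\|_{\cH}\le C_0e^{-\lambda_0t}\,\|(\bv,\bv_t)(0)\|_{\cH}.
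\end{equation}

\emph{Attraction.} Choose $\lambda'$ with $\mu<\lambda'<\min(\lambda,\lambda_0)$. For a sufficiently high iterate $\cP_1$ of $\cP$, with time $T_1$, normal attraction gives
\[
\operatorname{dist}(\cP_1z,\Sigma)\le e^{-\lambda'T_1}\operatorname{dist}(z,\Sigma)
\]
near $\Sigma$. Suppose that initially $\operatorname{dist}(z,\Sigma)<\epsilon_1$ and $\|(\bv,\bv_t)\|_{\cH}<\epsilon_1$. The function $\bv$ enters \eqref{band} only through $\|\bv_x\|^2$. While \eqref{boot} holds, the points $z^\ell=z(\ell T_1)$ therefore satisfy
\[
z^{\ell+1}=\cP_1z^\ell+O\big(\epsilon_1^2e^{-2\lambda_0\ell T_1}\big),\qquad\text{and so}\qquad
\operatorname{dist}(z^\ell,\Sigma)\le C\epsilon_1e^{-\lambda'\ell T_1}.
\]
At intermediate times $z(t)$ is within $C\epsilon_1$ of an orbit through $\Sigma$. For small $\epsilon_1$, this and \eqref{tail} strictly improve \eqref{boot}. Hence \eqref{boot} holds for as long as the solution exists.

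In particular, data with finitely many modes give global solutions, since they solve a finite system with bounded orbits. For general data take Fourier truncations. The bound \eqref{decay} holds mode by mode, so the high modes of these solutions are uniformly small in $\cH$. By the Arzel\`a--Ascoli theorem a subsequence converges in $\cH$, locally uniformly in time, to a global solution. Uniqueness follows from inequality \eqref{lyap} below and Gronwall's lemma.

Finally let $y^\ell\in\Sigma$ be nearest to $z^\ell$. Then $|y^{\ell+1}-\cP_1y^\ell|\le Ce^{-\lambda'\ell T_1}$, while $\cP_1^{-\ell}$ has Lipschitz constant at most $Ce^{\mu\ell T_1}$ on $\Sigma$. As $\mu<\lambda'$, the points $\cP_1^{-\ell}y^\ell$ converge to some $y\in\Sigma$, and
\[
|\cP_1^\ell y-y^\ell|\le C\sum_{m\ge\ell}e^{\mu(m+1-\ell)T_1}e^{-\lambda'mT_1}\le C'e^{-\lambda'\ell T_1}.
\]
Together with \eqref{tail}, and Gronwall's inequality on each interval of length $T_1$, this proves (c).
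\end{proof}

\begin{proof}[Proof of the Corollary]
Let $V$ be the suspension flow of the product of $K$ copies of the toral automorphism $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. In a suitable metric, $D\Phi$ expands a $K$-dimensional invariant bundle by a factor greater than $2$, and does not expand an invariant complement. Add the directions of $\T$ to the complement, and write $v=v^u+v^{cs}$ accordingly. If $\epsilon$ is small, independently of the size of $\T$, the derivative of a map \eqref{form} preserves the cone $|v^{cs}|\le|v^u|$ and multiplies $|v^u|$ there by at least $3/2$. This cone contains a $K$-dimensional subspace. By \eqref{force}, $\max|f|\to0$ as $k\to\infty$.

For fixed $k$, the map of the band over a fixed number of periods depends smoothly on $\delta$, $\omega$ and the $\phi_j$. So (A) applies to small changes of these quantities. The constants in Lemma~\ref{hill} can be chosen locally uniformly in $\delta$ and $\nu$, so (b) and (c) persist as well.
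\end{proof}

\section{Threshold estimate for the force}

For the forces \eqref{force}, the quantity $(1+\omega)\|f\|^2$ stays bounded as $k\to\infty$. We now show that it cannot be made small.

\begin{theorem}\label{small}
There are $\varrho,\mu_0>0$, depending only on $\delta$, with the following property. Let $f$ be a finite sine series with $(1+\omega)\|f\|^2\le\varrho$. Then \eqref{string} has a plane solution of period $2\pi/\omega$, and every global solution approaches it in $H^1_0\times L^2$ with error $O(e^{-\mu_0t/2})$. In particular, no global solution whirls.
\end{theorem}

\begin{proof}
We adapt the functional of \cite{GB} to the difference of two motions. Let $\bu$ and $\bU$ be solutions under forces that differ by $\mathbf g$. Denote their tensions by $c_u$ and $c_U$, and put $\bw=\bu-\bU$ and $\sigma=c_u-c_U$. Then
\[
\bw_{tt}+2\delta\bw_t=c_U\bw_{xx}+\sigma\bu_{xx}+\mathbf g .
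\]
With $\epsilon_0=\min(\delta,1/2)$ define
\[
\cV=\tfrac12\|\bw_t\|^2+\tfrac12c_U\|\bw_x\|^2+\tfrac14\sigma^2
+\epsilon_0\big(\langle\bw,\bw_t\rangle+\delta\|\bw\|^2\big).
\]
Since $\|\bw\|\le\|\bw_x\|$, we have $\cV\ge\frac14(\|\bw_t\|^2+\|\bw_x\|^2)$. Using $2\langle\bu_x,\bw_x\rangle=\sigma+\|\bw_x\|^2$, we find
\begin{align*}
\dot\cV={}&-(2\delta-\epsilon_0)\|\bw_t\|^2-\tfrac12\epsilon_0\big[(c_u+c_U)\|\bw_x\|^2+\sigma^2\big]\\
&+\langle\bU_x,\bU_{xt}\rangle\|\bw_x\|^2+\sigma\langle\bU_{xt},\bw_x\rangle+\langle\mathbf g,\bw_t+\epsilon_0\bw\rangle .
\end{align*}
Now $|\sigma|\le(\|\bu_x\|+\|\bU_x\|)\|\bw_x\|$. So, with $\mu_0$ and $C$ depending only on $\delta$,
\begin{equation}\label{lyap}
\dot\cV\le-2\mu_0\cV+C\big(\|\bu_x\|+\|\bU_x\|\big)\|\bU_{xt}\|\,\cV+C\|\mathbf g\|\,\cV^{1/2}.
\end{equation}

We apply this three times. First compare with the zero solution of the unforced equation. This gives $\limsup_{t\to\infty}\|\bu_x\|\le C\|f\|$ for every global solution of \eqref{string}, and it settles the case $f=0$. Let $f\ne0$, and from now on let $\bU$ be the solution of \eqref{string} with zero initial state. It is plane and has finitely many modes. By the same comparison it is global, with $\|\bU_x\|\le C\|f\|$ at all times.

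Next take $\bu(t)=\bU(t+h)$, divide \eqref{lyap} by $h^2$ and let $h\to0$. The limit $\cV_1$ of $\cV/h^2$ satisfies $\|\bU_{xt}\|\le2\cV_1^{1/2}$, $\cV_1(0)=\frac12\|f\|^2$ and
\[
\dot\cV_1\le-2\mu_0\cV_1+C\|f\|\cV_1^{3/2}+C\omega\|f\|\cV_1^{1/2}.
\]
The right side is negative at $\cV_1^{1/2}=C_1(1+\omega)\|f\|$, provided $C_1\ge1$ is chosen large and then $\varrho$ small. Hence $\|\bU_{xt}\|\le2C_1(1+\omega)\|f\|$ at all times.

Lastly let $\bu$ be any global solution of \eqref{string}, so that $\mathbf g=0$. For large $t$ the middle term of \eqref{lyap} is at most $C\varrho\,\cV$. For small $\varrho$ this gives $\cV=O(e^{-\mu_0t})$. The choice $\bu(t)=\bU(t+2\pi/\omega)$ shows that the states of $\bU$ at multiples of the period converge. Their limit is the initial state of a plane periodic solution. This solution and every other global solution approach $\bU$ at the stated rate, and so they approach each other.
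\end{proof}

\section{Conclusion}

We have shown that, for a damped Kirchhoff string under a plane sinusoidal force, exponential stability survives as long as $(1+\omega)\|f\|^2$ is small. Smallness of the force alone is not enough. With a suitable profile and a high frequency, an arbitrarily weak tone sustains stable whirling that follows any prescribed finite-dimensional flow, up to a small error and additional phases. In particular, no bound on the number of positive Lyapunov exponents can depend only on the damping and the size of the force. The construction uses several neighbouring overtones. It does not establish the particular attractors seen numerically when only the fundamental mode is driven.

\section*{Appendix}

We prove Lemma~\ref{hill}. In case (i) put $W=q^2+p^2+2\epsilon_2\,qp/j$, where $\epsilon_2=\min\{1/2,\ 4\delta/(3+4\delta^2)\}$. Then $W$ lies between $\frac12$ and $\frac32$ times $q^2+p^2$. When $\eta=0$,
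\[
\dot W=-4\delta p^2+2\epsilon_2\big(p^2-q^2-2\delta qp/j\big)\le-\epsilon_2(q^2+p^2).
\]
The perturbation adds at most $12\eta(q^2+p^2)$. For small $\eta$ this gives \eqref{decay}, uniformly in $j$.

In case (ii), the modes with $n\le J$ fall under (i) for large $k$, because $n(c-1)\le J(4\nu+1)/k$. For the other modes, $|n-\sigma k|>J$ for each $\sigma\in\{-1,0,1\}$. Put $Z=nc^{1/4}v+ic^{-1/4}\dot v$. Then
\[
\dot Z=-(\delta+in\sqrt c)Z+g\bar Z,\qquad g=\delta+\frac{\dot c}{4c}.
\]
By \eqref{cbounds}, $g$ differs from the real function $\delta\sum_\sigma e^{2i\sigma\omega t}$ by at most $\delta/4$. With $Y_\sigma=Z^2e^{2i\sigma\omega t}$, it follows that
\[
\frac{d}{dt}|Z|^2\le-\tfrac32\delta|Z|^2+2\delta\sum_\sigma\Re Y_\sigma,\qquad
\big|\dot Y_\sigma+2i(n\sqrt c-\sigma\omega)Y_\sigma\big|\le9\delta|Z|^2 .
\]
Since $n\le|n-\sigma k|+k$, we also have
\[
\Big|\frac{n\sqrt c-\sigma\omega}{n-\sigma k}-1\Big|\le\frac{5\nu+1}{J}+\frac{4\nu+1}{k}=:\epsilon_3 .
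\]
The oscillating terms therefore cancel to leading order in the derivative of
\[
W=|Z|^2+\delta\sum_\sigma\frac{\Im Y_\sigma}{n-\sigma k}.
\]
Precisely,
\[
\big|W-|Z|^2\big|\le\frac{3\delta}{J}|Z|^2,\qquad
\dot W\le\Big(-\frac32+6\epsilon_3+\frac{27\delta}{J}\Big)\delta\,|Z|^2 .
\]
For large $J$ and $k$ we get $\dot W\le-\delta W$, and $W$ lies between $\frac12$ and $2$ times $n^2v^2+\dot v^2$. This gives \eqref{decay} with any $\lambda_0\le\delta/2$ and $C_0\ge2$, and completes the proof.

\end{document}
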